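# Tracking Linear Predictors in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An on-line algorithm that tracks a changing linear predictor pays a price for each unit of change. Exponentiated gradient pays a price logarithmic in the number of coordinates, but it must be given the coordinates. Gradient descent needs only inner products, but its price can be exponentially larger. We show that a kernel algorithm can obtain the lower price in return for a one-time cost. The instances lie in the unit ball of a Hilbert space. The predictor moves in the convex hull of $m$ unknown vectors of norm at most $U$, each of which predicts within $[-1,1]$ on every instance. For every integer $q\ge2$ we give a deterministic algorithm, with running time polynomial in the number of trials, whose square loss on outcomes in $[-1,1]$ is at most $3/2$ times that of the predictor plus
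$$O\Big(q\,m^{1/q}\big(P+1+U^{2q}\ln(1+U^{2q})\big)\Big).$$
Here $P$ is the distance travelled by the mixing coefficients in the 1-norm. For $q\approx\ln m$ the price is $O(\ln m)$ and the one-time cost is quasi-polynomial. A corresponding regret bound holds for convex Lipschitz losses. For switching within a pool of $m$ such predictors, the best price previously known in polynomial time was of order $m^2$, up to logarithms.

We also prove lower bounds with matching exponents. Assume that random constraint satisfaction problems are hard to refute below the known spectral threshold. Then, for fixed $q$, $m\ge2^{q+1}$ and $\delta>0$, no polynomial-time algorithm combines a price of $m^{1/q}/200$ per switch with a one-time cost of $O(U^{2q+2-\delta})$. A similar bound holds unconditionally for algorithms whose predictions are low-degree polynomials in the outcomes.

**Keywords:** on-line learning, shifting, long-term memory, kernels, $p$-norm algorithms, computational lower bounds

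## 1. Introduction

We study on-line prediction with no assumption on how the data arise. On each trial $t=1,\dots,\ell$ an algorithm $A$ is shown an instance $x_t$ from the unit ball of a real Hilbert space $H$. It predicts a real number and is then told the outcome $y_t$. Unless we say otherwise, it is charged the square loss. Its total loss on the sequence $S$ of examples is $L(A,S)$. A *schedule* $\langle u_1,\dots,u_\ell\rangle$ predicts $u_t\cdot x_t$ on trial $t$, and a *shifting bound* is an inequality
$$L(A,S)\le c_1L(\langle u_1,\dots,u_\ell\rangle,S)+c_2\,\mathrm{size}(\langle u_1,\dots,u_\ell\rangle)+c_3, \tag{1}$$
in which the size measures how far the schedule moves. We call $c_2$ the *price* and $c_3$ the *start-up cost*.

Herbster and Warmuth (2001) obtained such bounds by following each update with a projection. Two of their algorithms have complementary strengths. Constrained exponentiated gradient (C-EG) tracks convex combinations of $n$ bounded coordinates at a price of order $\ln n$. Constrained gradient descent (C-GD) has a price of order $n$ on the same problem. However, C-GD uses only inner products, so it runs in any reproducing kernel Hilbert space and need not know which coordinates are the good ones.

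Can one algorithm have both strengths? For a fixed sparse target, kernel methods are known to fall far behind exponentiated gradient (Kivinen et al., 1997; Warmuth and Vishwanathan, 2005). But a static lower bound constrains only $c_3$. It leaves open that the coordinates could be paid for once. We make the question precise as follows.

**Definition 1** *An $(m,U)$-schedule for $S$ has the form $u_t=\sum_{i=1}^m a_{t,i}v_i$, where for all $i$ and $t$*
$$\|v_i\|\le U,\qquad |v_i\cdot x_t|\le1,\qquad \|a_t\|_1\le1.$$
*Its size is $P=\sum_{t<\ell}\|a_t-a_{t+1}\|_1$. It is a pool schedule with $k$ segments if every $a_t$ is a standard unit vector and $a_t$ changes fewer than $k$ times. In that case $P\le2k$.*

The numbers $v_i\cdot x_t$ are the hidden coordinates. We bound them on all trials, as the analysis of C-EG does. The algorithm is told neither the vectors $v_i$ nor the times at which the schedule moves. The price of C-GD against these schedules is of order $U^2$, however small $m$ is. Put
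$$W_q=1+U^{2q}\ln(1+U^{2q}).$$
For every $q\ge2$ and $\epsilon\in(0,1]$, and outcomes in $[-1,1]$, we give a polynomial-time kernel algorithm with
$$L(A,S)\le(1+\epsilon)L(\langle u_1,\dots,u_\ell\rangle,S)+O\Big(\frac{q\,m^{1/q}}{\epsilon}\,(P+W_q)\Big). \tag{2}$$
The additive term depends neither on $\ell$ nor on the dimension of $H$.

Pool schedules are the subject of tracking with *long-term memory*, which Bousquet and Warmuth (2002) solved for finitely many experts. Herbster, Pasteris and Tse (2020) gave the first efficient algorithm for a Hilbert space, for pools with $v_i\cdot x_t\in\{-1,1\}$. They left open the gap between its bound and what is possible without a limit on time. The known regret bounds for pool schedules have the form $O(\sqrt{\ell R})$, with $R$ as follows.

| Algorithm | $R$ | Time |
|---|---|---|
| Projected gradient descent | $kU^2$ | polynomial |
| Herbster et al. (2020) | $m^2(k+U^2)$, up to logarithms | polynomial |
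| Theorem 9, $q=1$ | $m(k+U^2)$, up to logarithms | polynomial |
| Theorem 9, $q\ge2$ | $q\,m^{1/q}(k+W_q)$ | polynomial |
| Aggregating all labelled segmentations | $k\ln(em\ell/k)+mU^2$ | exponential |

Our lower bounds indicate that the remaining gap is computational. Fix $q\ge2$ and $m\ge2^{q+1}$, and allow a start-up cost of $U^{2\kappa}$ with $q<\kappa<q+1$. Under Hypothesis 12, the best price attainable in polynomial time is then $m^{1/q}$, up to a factor $O(q)$.

Much work since 2001 has sharpened shifting bounds when the norm that measures change is known (Zinkevich, 2003; Kivinen et al., 2006; Zhang et al., 2018; Li et al., 2026). Assos et al. (2026) study pools in on-line convex optimization in dimension $d$. They show, conditionally, that efficient algorithms cannot reach the regret $\tilde O(md+k)$ of unrestricted ones. This is consistent with our bounds, which have either $c_1>1$ or a factor $\sqrt\ell$. Learning a quadratic regularizer across tasks with known boundaries is an established method (Denevi et al., 2019). Trade-offs governed by the order of a moment have appeared in batch problems with independent samples, namely improper dictionary learning (Hazan and Ma, 2016) and list-decodable regression (Diakonikolas et al., 2025).

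Section 2 defines the algorithm and outlines the analysis. Section 3 proves the two lemmas that take the place of a projection in the hidden coordinates. Section 4 shows how to compute the predictions. Section 5 contains the formal upper and lower bounds.

## 2. Shifting bounds with a learned link function

Fix an integer $q\ge1$, and let $p=2q$ and $p'=p/(p-1)$. Write $Vx=(v_1\cdot x,\dots,v_m\cdot x)$, so that $u_t\cdot x_t=a_t\cdot Vx_t$. We work with linearized losses: after giving an output $\hat y_t$, the algorithm receives a number $g_t$, and we bound $\sum_tg_t(\hat y_t-a_t\cdot Vx_t)$.

If $V$ were known, we could run the $p$-norm algorithm (Grove et al., 2001; Gentile and Littlestone, 1999) on the vectors $Vx_t$. Let $w$ be the weight vector of ordinary gradient descent in $H$, fed with the same numbers $g_t$. Up to normalization, the $p$-norm algorithm predicts
$$\sum_{i}(v_i\cdot w)^{p-1}(v_i\cdot x)=\phi\cdot\Theta\psi,$$
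where
$$\phi=w^{\otimes q},\qquad\psi=w^{\otimes(q-1)}\otimes x,\qquad\Theta=\sum_iv_i^{\otimes q}(v_i^{\otimes q})^\top. \tag{3}$$
The unknown vectors thus enter only through the link function, which is linear in the positive semidefinite operator $\Theta$. We compete with $\Theta$ on-line and never try to recover the $v_i$.

### Definition and properties of the updates

The Constrained Learned-Link algorithm C-LL$(q,\gamma,r,J)$ is given in Figure 1. The parameter $\gamma>0$ bounds the coefficients of the schedule, $r>0$ bounds $|g_t|$, and the algorithm has levels $j=0,\dots,J$. Set
$$(\zeta_j,\Lambda)=\begin{cases}(2^{-j},\,2)&q\ge2,\\(4^{-j},\,J+1)&q=1,\end{cases}$$
and
$$r_j=4^{-j}r,\qquad\eta_j=\frac{\zeta_j}{4pr_j},\qquad\lambda_j=\frac1{pr_j^2},\qquad\beta=\frac{7\Lambda\gamma}r.$$
Level $j$ has learning rate $\eta_j$ and decay rate $\lambda_j$. The ratio $\lambda_j/\eta_j=4/(\zeta_jr_j)$ increases with $j$, and
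$$\sum_j\frac1{\eta_j}=4pr\sum_j\frac{4^{-j}}{\zeta_j}\le4p\Lambda r,\qquad\sum_j\frac{\zeta_j^p\lambda_j}{\eta_j}=\frac4r\sum_j4^j\zeta_j^{p-1}\le\frac{4\Lambda}r. \tag{4}$$

> Each level holds a vector $w_j\in H$ and a symmetric operator $Z_j$ on $H^{\otimes q}$, both initially zero. On each trial:
>
> 1. **Level outputs.** Receive $x$. For each $j$ let $\phi_j=w_j^{\otimes q}$, $\psi_j=w_j^{\otimes(q-1)}\otimes x$, and
> $$f_j=\phi_j\cdot e^{Z_j}\psi_j,\qquad F_j=3\gamma(f_0+\dots+f_j).$$
> 2. **Output.** $\displaystyle\hat y=\min_{0\le l\le J}\ \max_{0\le j\le l}\,(F_j-\beta r_j+2\beta r_l)$.
> 3. **Depth.** Receive $g$ with $|g|\le r$. Among the levels with $r_j\ge|g|$, let $j^*$ maximize $gF_j-\beta|g|r_j$.
> 4. **Gradient update.** For each $j\le j^*$ let $G_j=-\tfrac12\eta_jg\,(\phi_j\psi_j^\top+\psi_j\phi_j^\top)$, and set
> $$Z_j\leftarrow Z_j+G_j-G_j^2,\qquad w_j\leftarrow w_j-\eta_jgx.$$
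> 5. **Constraint update.** Let $\Delta$ be the least number such that $\Delta\ge|g|r_{j^*}$ and $e^{-\lambda_j\Delta}\|w_j\|\le1$ for all $j$. For all $j$ set $w_j\leftarrow e^{-\lambda_j\Delta}w_j$.

**Figure 1:** The algorithm C-LL$(q,\gamma,r,J)$.

We write $j_t$, $\Delta_t$, $f_{t,j}$ and $F_{t,j}$ for the values of $j^*$, $\Delta$, $f_j$ and $F_j$ on trial $t$, and we put
$$\tau_t=|g_t|r_{j_t},\qquad N=\sum_t\tau_t.$$
In the analysis we replace $H$ by the span of the instances and each $v_i$ by its projection onto that span. This changes no prediction and increases no norm. So all spaces may be taken finite-dimensional.

The update of $Z_j$ is un-normalized matrix exponentiated gradient (Tsuda et al., 2005) with a second-order correction (see Steinhardt and Liang, 2014). Matrix updates of this family also underlie the results of Hazan et al. (2012) and Herbster et al. (2020). We need the following dimension-free form of the standard bound, which is proved in the Appendix.

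**Lemma 2** *Let $G_1,G_2,\dots$ be a finite sequence of symmetric matrices of operator norm at most $1/2$, and let $Z_t=\sum_{s<t}(G_s-G_s^2)$. For every positive semidefinite $\Theta$ with trace at most $\omega$,*
$$\sum_t\operatorname{tr}\big((I+\Theta)(G_t-G_t^2)\big)\le\sum_t\operatorname{tr}(e^{Z_t}G_t)+\omega\ln(1+\omega).$$

Which levels take part in a trial depends on $g_t$, and $g_t$ is not known when the output is due. Steps 2 and 3 are designed so that this costs little.

**Lemma 3** *On every trial, $g_t\hat y_t\le g_tF_{t,j_t}-\beta\tau_t+2\beta(4g_t^2+r_J^2)$.*

**Proof** Drop the index $t$, and let $l$ be the largest level with $r_l\ge|g|$. We claim that
$$\min_{j\le l}(F_j+\beta r_j)-2\beta r_l\ \le\ \hat y\ \le\ \max_{j\le l}(F_j-\beta r_j)+2\beta r_l.$$
The right inequality is immediate from Step 2. For the left one, let $l'$ attain the minimum in Step 2 and take $j=\min(l,l')$. Since $r_j\le r_l+r_{l'}$,
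$$\hat y\ge F_j-\beta r_j+2\beta r_{l'}\ge F_j+\beta r_j-2\beta r_l.$$
Using the right inequality if $g\ge0$ and the left one otherwise, we get
$$g\hat y\le\max_{j\le l}\,(gF_j-\beta|g|r_j)+2\beta|g|r_l.$$
The maximum is attained at $j^*$. Finally, $r_l<4|g|$ if $l<J$, and $|g|r_l\le r_J^2$ if $l=J$. ∎

### An overview of the proof technique

The method of Herbster and Warmuth would bound the cost of a shift by keeping $\|Vw\|_p$ small with a projection. That constraint set is unknown to us. We can enforce only $\|w\|\le1$, which is the kind of constraint used by C-GD and is what the matrix update needs.

We therefore control $\|Vw\|_p$ on average. The vectors $w_j$ decay against a clock that advances when the algorithm errs. Forgetting driven by the loss goes back to Variable-share (Herbster and Warmuth, 1998) and the shifting Perceptron (Cavallanti et al., 2007). Lemma 5 shows that the algorithm gains in proportion to the time integral of $\|Vw_j\|_p^p$.

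An integral at a single decay rate can miss short bursts, so we use geometrically spaced rates. Related uses of several time scales appear in Kapralov and Panigrahy (2011) and Zhang et al. (2023). Lemma 4 splits the schedule into one component per rate and bounds its gain by the same integrals. For $p>2$ the sums in (4) converge geometrically, so the number of levels drops out of the bound.

## 3. A constraint clock for shifting

Throughout this section we assume, for all $t$,
$$\|x_t\|\le1,\qquad\|Vx_t\|_p\le1,\qquad\|a_t\|_{p'}\le\gamma,\qquad|g_t|\le r, \tag{5}$$
and we write
$$P_{p'}=\sum_{t<\ell}\|a_t-a_{t+1}\|_{p'},\qquad\omega=\sum_i\|v_i\|^p.$$
A trial with $g_t=0$ leaves the state unchanged, and deleting it does not increase $P_{p'}$. So we assume that every $g_t$ is nonzero.

Place trial $t$ at clock time $s_t$, where $s_1=0$ and $s_{t+1}=s_t+\Delta_t$. For $s\ge0$ define
$$w_j(s)=-\eta_j\sum_{t:\ j_t\ge j,\ s_t\le s}e^{-\lambda_j(s-s_t)}g_tx_t. \tag{6}$$
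The left limit $w_j(s_t^-)$ is the vector held at the start of trial $t$ (zero for $t=1$), and $w_j(s_t)$ is the vector after Step 4. Let
$$\Phi(w)=\|w\|^p+\|Vw\|_p^p,\qquad E_j=\lambda_j\int_0^\infty\Phi(w_j(s))\,ds.$$
By the minimality of $\Delta_t$, at each time in $[s_t+\tau_t,s_{t+1})$ some level has $\|w_j(s)\|>1$. Hence
$$s_{\ell+1}\le N+\sum_jE_j/\lambda_j. \tag{7}$$

**Lemma 4** *Under (5),*
$$-\sum_tg_t\,a_t\cdot Vx_t\le\frac{4\gamma}rN+\sum_{j=0}^J\frac{15(P_{p'}+\gamma)+2\gamma E_j}{\eta_j}.$$

**Proof** Let $a(s)=a_t$ on $[s_t,s_{t+1})$ and $a(s)=a_{\ell+1}=0$ for $s\ge s_{\ell+1}$. The jumps of this function have total $p'$-norm at most $\bar P=P_{p'}+\gamma$. Define the forward averages
$$(M_jb)(s)=\lambda_j\int_0^\infty e^{-\lambda_jh}\,b(s+h)\,dh.$$
Writing $a(s+h)-a(s)$ as a sum of jumps gives
$$\|(a-M_ja)(s)\|_{p'}\le\sum_{t:\ s_t>s}e^{-\lambda_j(s_t-s)}\|a_t-a_{t-1}\|_{p'}. \tag{8}$$

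Since $\lambda_j=16\lambda_{j-1}$, convolving the two exponential densities gives $M_jM_{j-1}=(16M_{j-1}-M_j)/15$. Set $b_0=a$, and $b_j=\frac{15}{16}(a-M_{j-1}a)$ for $j\ge1$. Then $M_jb_j=M_ja-M_{j-1}a$ for $j\ge1$, so $\sum_{j\le l}M_jb_j=M_la$ for every $l$. By (6),
$$\frac{\lambda_j}{\eta_j}\int_0^\infty b_j(s)\cdot Vw_j(s)\,ds=-\sum_{t:\ j_t\ge j}g_t\,(M_jb_j)(s_t)\cdot Vx_t.$$
Summing over $j$ yields
$$-\sum_tg_t\,a_t\cdot Vx_t=\sum_j\frac{\lambda_j}{\eta_j}\int_0^\infty b_j\cdot Vw_j\,ds\ -\ \sum_tg_t\,(a-M_{j_t}a)(s_t)\cdot Vx_t. \tag{9}$$

We bound the integrals first. We have $\|b_j(s)\|_{p'}\le2\gamma$ and $\|Vw\|_p\le1+\Phi(w)/p$. By Hölder's inequality and $p\ge2$,
$$\lambda_j\int_0^\infty b_j\cdot Vw_j\,ds\le\lambda_j\int_0^\infty\|b_j\|_{p'}\,ds+\gamma E_j.$$
For $j\ge1$, integrating (8) bounds the first term on the right by $\frac{15}{16}\lambda_j\bar P/\lambda_{j-1}=15\bar P$. For $j=0$ that term is at most $\gamma\lambda_0s_{\ell+1}$. By (7) and $4/r=\lambda_0/\eta_0\le\lambda_j/\eta_j$,
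$$\frac{\gamma\lambda_0s_{\ell+1}}{\eta_0}\le\frac{4\gamma}rN+\sum_j\frac{\gamma E_j}{\eta_j}.$$

It remains to bound the last sum in (9). Fix a level $j$ and a jump time $s_{t'}$. The intervals $[s_t,s_t+\tau_t)$ with $t<t'$ are disjoint and lie before $s_{t'}$. Therefore
$$\sum_{t<t':\ j_t=j}|g_t|e^{-\lambda_j(s_{t'}-s_t)}=\frac1{r_j}\sum_{t<t':\ j_t=j}\tau_te^{-\lambda_j(s_{t'}-s_t)}\le\frac1{r_j\lambda_j}=pr_j.$$
By (8) and $\|Vx_t\|_p\le1$, the last sum in (9) has absolute value at most $\bar P\sum_jpr_j\le\bar P/\eta_0$. Adding the bounds proves the lemma. ∎

**Lemma 5** *Under (5), for every level $j$,*
$$\tfrac34E_j\le-\eta_j\sum_{t:\ j_t\ge j}g_tf_{t,j}+\omega\ln(1+\omega)+\tfrac14\zeta_j^p\lambda_jN.$$

**Proof** Fix a trial with $j_t\ge j$, and omit the indices $t$ and $j$ where possible. Let $w$ and $w'=w+h$ be the vector before and after Step 4, so that $h=-\eta gx$. Put $\mu=\eta|g|$. From $|g|\le r_{j_t}\le r_j$ we get $g^2\le\tau\le r_j^2$, and so
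$$\mu\le\frac\zeta{4p},\qquad\mu^2\le\frac{\zeta^2}{16p}\lambda\tau,\qquad p\lambda\tau\le1. \tag{10}$$

We treat the two terms of $\Phi$ together. Let $(\nu,T)$ be either the pair $(\|\cdot\|,I)$ or the pair $(\|V\cdot\|_p,\Theta)$, with $\Theta$ as in (3). In both cases $\nu$ is a seminorm with $\nu(x)\le1$, and the following three facts hold.

(i) The derivative of $\nu^p/p$ at $w$ in the direction $h$ equals $\operatorname{tr}(TG)$. In the first case both are $\|w\|^{p-2}\,w\cdot h$. In the second both are $\sum_i(v_i\cdot w)^{p-1}(v_i\cdot h)$.

(ii) The second derivative of $\nu^p/p$ at any point $z$ in the direction $h$ is at most $(p-1)\nu(z)^{p-2}\mu^2$. This follows from the Cauchy–Schwarz inequality in the first case and from Hölder's inequality in the second.

(iii) We have $\operatorname{tr}(TG^2)\le\frac12\mu^2\big(\nu(w)^p+\nu(w)^{p-2}\big)$. Indeed, $\|w\|\le1$ gives $\|\phi\|,\|\psi\|\le1$, so $\|Gz\|\le\frac\mu2(|\phi\cdot z|+|\psi\cdot z|)$ for all $z$. Thus $G^2\preceq\frac12\mu^2(\phi\phi^\top+\psi\psi^\top)$. Also $\phi\cdot T\phi=\nu(w)^p$ and, by Hölder's inequality, $\psi\cdot T\psi\le\nu(w)^{p-2}$.

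Let $z_0=\max(\nu(w'),\zeta)$. On the segment from $w$ to $w'$ we have $\nu\le(1+\frac1{4p})z_0$ by (10). Hence $\nu^{p-2}\le2z_0^{p-2}$ and $\nu^p\le2z_0^p$ there. Taylor's theorem, facts (i)–(iii) and (10) give
$$\begin{aligned}\frac{\nu(w')^p-\nu(w)^p}p-\operatorname{tr}\big(T(G-G^2)\big)&\le\mu^2\big(pz_0^{p-2}+z_0^p\big)\\&\le\frac{\lambda\tau}8z_0^p\le\frac{\lambda\tau}8\big(\nu(w')^p+\zeta^p\big).\end{aligned}$$
Adding the two cases,
$$\frac{\Phi(w')-\Phi(w)}p\le\operatorname{tr}\big((I+\Theta)(G-G^2)\big)+\frac{\lambda\tau}8\Phi(w')+\frac{\lambda\tau}4\zeta^p. \tag{11}$$

Now sum (11) over the trials with $j_t\ge j$. The function $\Phi(w_j(s))$ starts from zero, tends to zero, and has derivative $-p\lambda\Phi(w_j(s))$ between jumps. So the left sides add up to $E_j$. Since $p\lambda\tau\le1$,
$$\lambda\int_{s_t}^{s_t+\tau}\Phi(w_j(s))\,ds=\frac{1-e^{-p\lambda\tau}}p\,\Phi(w')\ge\frac{\lambda\tau}2\Phi(w').$$
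Hence the middle terms on the right of (11) add up to at most $E_j/4$. For the trace terms apply Lemma 2, noting that $\|G\|\le\mu\le1/2$, $\operatorname{tr}\Theta\le\omega$ and $\operatorname{tr}(e^ZG)=-\eta gf$. ∎

## 4. Computing the predictions

The operators $Z_j$ act on a tensor power of $H$, but they never have to be written out. We kernelize them in the manner of Kuzmin and Warmuth (2007).

**Theorem 6** *C-LL uses the instances only through their inner products. For $\xi\in(0,1]$, the numbers $f_{t,0},\dots,f_{t,J}$ can be computed to within $\xi$ using $O\big((J+1)\,t^2(t+q+\ln(1/\xi))\big)$ arithmetic operations on trial $t$.*

**Proof** Fix a level. Each of its past weight vectors is a known linear combination of instances. For the tensors formed from $(w,x)$ and $(\tilde w,\tilde x)$ on two trials,
$$\phi\cdot\tilde\phi=(w\cdot\tilde w)^q,\qquad\phi\cdot\tilde\psi=(w\cdot\tilde w)^{q-1}(w\cdot\tilde x),\qquad\psi\cdot\tilde\psi=(w\cdot\tilde w)^{q-1}(x\cdot\tilde x).$$
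So the Gram matrix of all these tensors can be extended on trial $t$ in $O(t^2+qt)$ operations.

Let $Y$ have the past tensors as its columns. Each increment $G-G^2$ is supported on the two tensors of its own trial. Hence $Z=YCY^\top$ for a block-diagonal matrix $C$ with explicit $2\times2$ blocks, and
$$f=\phi\cdot\psi+\sum_{i\ge1}\frac1{i!}\,(Y^\top\phi)\cdot(CY^\top Y)^{i-1}C\,(Y^\top\psi).$$
Since $\|Z\|\le t$, the $i$th term is at most $t^i/i!$ in absolute value. Thus $O(t+\ln(1/\xi))$ terms suffice, and each takes $O(t^2)$ operations. ∎

Exact arithmetic is not needed. Lemma 3 holds for arbitrary numbers $F_j$, and Lemmas 4 and 5 use nothing about the depth except $|g_t|\le r_{j_t}$. So an error of at most $\gamma r_J/r$ in each $F_j$ adds at most $\frac\gamma{2r}(\sum_tg_t^2+\ell r_J^2)$ to the final bound. Rounding each $\Delta_t$ up by at most $r_J^2$ adds $\ell r_J^2$ to (7), and hence $4\gamma\ell r_J^2/r$ to the final bound. The constant in Theorem 7 leaves room for both. Polynomially many bits therefore suffice.

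## 5. Applications

We first state the general bound. Apart from the term in $\omega$, it has the form of a shifting bound for the $p$-norm algorithm run on the vectors $Vx_t$. Here it holds for all maps $V$ at once.

**Theorem 7** *Run C-LL$(q,\gamma,r,J)$. For every $m$, all $v_1,\dots,v_m\in H$ and all $a_1,\dots,a_\ell\in\mathbb R^m$ such that (5) holds,*
$$\sum_{t=1}^\ell g_t(\hat y_t-a_t\cdot Vx_t)\le60\Lambda\Big[\,prQ+\frac\gamma r\Big(\sum_{t=1}^\ell g_t^2+\ell r_J^2\Big)\Big],$$
*where $Q=P_{p'}+\gamma\big(1+\omega\ln(1+\omega)\big)$ and $\omega=\sum_i\|v_i\|^p$.*

**Proof** Multiply the inequality of Lemma 5 by $3\gamma/\eta_j$ and sum over $j$. Since $E_j\ge0$, this bounds the terms $2\gamma E_j/\eta_j$ in Lemma 4. Using (4), we obtain
$$\begin{aligned}\sum_tg_t(F_{t,j_t}-a_t\cdot Vx_t)&\le4p\Lambda r\big(15P_{p'}+15\gamma+3\gamma\omega\ln(1+\omega)\big)+\frac{(4+3\Lambda)\gamma}rN\\&\le60p\Lambda rQ+\beta N.\end{aligned}$$
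Add Lemma 3, summed over the trials. The terms $\beta N$ cancel, leaving the bound
$$60p\Lambda rQ+\frac{\Lambda\gamma}r\Big(56\sum_tg_t^2+14\,\ell r_J^2\Big).\qquad∎$$

Given an $(m,U)$-schedule, set $\gamma=m^{1/p}$ and apply the theorem to the vectors $v_i/\gamma$ and the coefficients $\gamma a_t$. The conditions on $V$ and $a_t$ in (5) hold, $P_{p'}\le\gamma P$, and $\omega\le U^{2q}$. Therefore
$$\sum_tg_t(\hat y_t-u_t\cdot x_t)\le60\Lambda\gamma\Big[\,pr(P+W_q)+\frac1r\Big(\sum_tg_t^2+\ell r_J^2\Big)\Big]. \tag{12}$$
We have not tried to optimize the constants in what follows.

**Theorem 8** *Given $q,m,\ell\ge1$ and $\epsilon\in(0,1]$, there is a deterministic polynomial-time kernel algorithm $A$ with the following property. For every sequence $S$ of $\ell$ examples with $\|x_t\|\le1$ and $|y_t|\le1$, every $U$, and every $(m,U)$-schedule of size $P$,*
$$L(A,S)\le(1+\epsilon)L(\langle u_1,\dots,u_\ell\rangle,S)+\frac{c\,\Lambda^2}\epsilon\,q\,m^{1/q}\,(P+W_q).$$
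*Here $c$ is an absolute constant, $\Lambda=2$ if $q\ge2$, and $\Lambda=O(\ln(2m\ell/\epsilon))$ if $q=1$.*

**Proof** Run C-LL with $\gamma=m^{1/p}$ and $r=240\Lambda\gamma/\epsilon$, taking the least $J$ for which $\ell r_J^2\le1$. Then $J=O(\ln(2m\ell/\epsilon))$. Predict the point $\tilde y_t$ of $[-1,1]$ nearest to $\hat y_t$, and feed back $g_t=\tilde y_t-y_t$. Thus $|g_t|\le2\le r$ and $\sum_tg_t^2=L(A,S)$. Also $g_t\tilde y_t\le g_t\hat y_t$, because $y_t\in[-1,1]$. By convexity,
$$g_t^2-(u_t\cdot x_t-y_t)^2\le2g_t(\tilde y_t-u_t\cdot x_t)\le2g_t(\hat y_t-u_t\cdot x_t).$$
Summing and applying (12) gives
$$\Big(1-\frac\epsilon2\Big)L(A,S)\le L(\langle u_1,\dots,u_\ell\rangle,S)+\frac{28800\,\Lambda^2p\gamma^2}\epsilon(P+W_q)+\frac\epsilon2.$$
The theorem follows from $1/(1-\epsilon/2)\le1+\epsilon$ and $p\gamma^2=2qm^{1/q}$. ∎

**Theorem 9** *Let the loss on trial $t$ be a convex 1-Lipschitz function $L_t$ of the prediction, and let $\|x_t\|\le1$. Given $q,m,\ell,K\ge1$, a deterministic polynomial-time kernel algorithm achieves*
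$$\sum_tL_t(\hat y_t)-\sum_tL_t(u_t\cdot x_t)\le255\,\Lambda\sqrt{q\,m^{1/q}K\ell}$$
*for every $(m,U)$-schedule with $P+W_q\le K$. Here $\Lambda=2$ if $q\ge2$, and $\Lambda\le2+\log_2\ell$ if $q=1$.*

**Proof** If $\ell<pK$, always predict zero. Since $|u_t\cdot x_t|\le1$, the regret is at most $\ell\le\sqrt{pK\ell}$.

Otherwise run C-LL with $\gamma=m^{1/p}$, $r=\sqrt{\ell/(pK)}\ge1$ and $J=\lceil\log_4r\rceil$, so that $r_J\le1$. Let $g_t$ be a subgradient of $L_t$ at $\hat y_t$. By convexity and (12), the regret is at most $60\Lambda\gamma(prK+2\ell/r)=180\Lambda\gamma\sqrt{pK\ell}$. ∎

Theorem 9 covers the classification setting of Herbster et al. (2020) for a single task. Take $L_t(z)=|z-y_t|/2$ and predict a random sign whose mean is $\hat y_t$ clipped to $[-1,1]$. The probability of a mistake is then at most $L_t(\hat y_t)$.

We can now answer the question of Section 1.

**Corollary 10** *Let $n,q\ge2$, $z_t\in[-1,1]^n$ and $|y_t|\le1$. There is a polynomial-time algorithm that sees the instances $z_t$ only through their inner products and satisfies*
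$$L(A,S)\le\tfrac32\sum_t(a_t\cdot z_t-y_t)^2+O\big(qn^{1/q}\big)\Big(\sum_{t<\ell}\|a_t-a_{t+1}\|_1+qn^q\ln n\Big)$$
*whenever $\|a_t\|_1\le1$ for all $t$. For $q=\max(2,\lceil\ln n\rceil)$ the price is $O(\ln n)$ and the start-up cost is $n^{O(\ln n)}$.*

**Proof** Apply Theorem 8 with $x_t=z_t/\sqrt n$, $v_i=\sqrt n\,e_i$ and $\epsilon=1/2$. ∎

### 5.1 Lower bounds on the price

When $U^2\ge\log_2m$, no algorithm pays less than $\lfloor\log_2m\rfloor$ per segment, whatever its start-up cost. To see this, present the same $\lfloor\log_2m\rfloor$ orthonormal instances in every segment, with fresh random signs as outcomes. The pool of all sign vectors has zero loss, while any algorithm has expected loss at least one per trial. The logarithmic price in Theorem 8 is therefore optimal up to a constant factor. We now show that efficient algorithms face a higher price until the start-up cost is large.

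Call $\mathcal C\subseteq\{-1,1\}^B$ *$h$-wise uniform* if any $h$ or fewer coordinates of a uniformly random element of $\mathcal C$ are independent uniform signs. The next lemma is the classical BCH construction (Alon et al., 1986). A proof is in the Appendix.

**Lemma 11** *For $q\ge1$ and any power of two $B\ge2$, there is a $(2q+1)$-wise uniform set $\mathcal C\subseteq\{-1,1\}^B$ with $|\mathcal C|\le2B^q$.*

A *constraint* on $n$ variables consists of indices $i_1,\dots,i_B\in\{1,\dots,n\}$ and signs $y_1,\dots,y_B$. An assignment $\sigma\in\{-1,1\}^n$ satisfies it if $(y_1\sigma_{i_1},\dots,y_B\sigma_{i_B})\in\mathcal C$. A *formula* is a list of constraints. In a *random formula* all indices and signs are independent and uniform.

**Hypothesis 12** *Fix $q\ge1$, a $(2q+1)$-wise uniform set $\mathcal C$, and $\rho,\delta\in(0,1)$. Consider formulas with $\lceil n^{q+1-\delta}\rceil$ constraints. No randomized polynomial-time test does both of the following for all large $n$:*

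1. *It accepts, with probability at least $2/3$, every formula in which some assignment satisfies at least a fraction $1-\rho$ of the constraints.*
2. *It accepts a random formula with probability at most $1/3$.*

This is an unproved assumption of the type introduced by Feige (2002). Spectral algorithms refute random formulas with about $n^{q+1}$ constraints when $\mathcal C$ supports no $(2q+2)$-wise uniform distribution (Allen et al., 2015). The hypothesis says that this exponent cannot be lowered. It is supported by matching lower bounds for sum-of-squares algorithms (Kothari et al., 2017) and statistical algorithms (Feldman et al., 2018). The use of refutation to prove hardness of improper learning follows Daniely et al. (2014).

Fix $q\ge1$ and $m\ge2^{q+1}$. Let $B$ be the largest power of two with $2B^q\le m$, so that $m^{1/q}\le4B$, and take $\mathcal C$ from Lemma 11. We turn a formula with $k$ constraints into a sequence of $\ell=kB$ examples in $\mathbb R^{B\times n}$. Each constraint becomes a segment whose $b$th trial has the unit vector $e_{(b,i_b)}$ as instance and $y_b$ as outcome. An assignment $\sigma$ defines the pool
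$$v_c(b,i)=c_b\sigma_i\qquad(c\in\mathcal C).$$
This pool has at most $m$ members, each of norm $U=\sqrt{Bn}$, and all their predictions are $\pm1$. If $\sigma$ satisfies a constraint, then $v_c$ with $c=(y_b\sigma_{i_b})_b$ predicts the whole segment exactly.

**Theorem 13** *Assume Hypothesis 12. Fix $q\ge1$, $m\ge2^{q+1}$, $c_1,c_3\ge1$ and $\delta\in(0,1)$, and put*
$$R=\frac{m^{1/q}}{200}\,k+c_3U^{2q+2-\delta}.$$
*No randomized polynomial-time algorithm, even one told $\ell$, $k$ and $U$, guarantees either of the following for all sequences with $\pm1$ outcomes and all $(m,U)$ pool schedules with $k$ segments:*

1. *$\mathbb E\,L(A,S)\le c_1L(\langle u_1,\dots,u_\ell\rangle,S)+R$ for the square loss;*
2. *$\mathbb E\,L(A,S)\le L(\langle u_1,\dots,u_\ell\rangle,S)+\sqrt{\ell R}$ for the absolute loss.*

**Proof** Suppose $A$ has one of the guarantees. Let $k=\lceil n^{q+1-\delta/4}\rceil$ and $\rho=1/(100c_1)$. Since $U^2=Bn$ and $m^{1/q}\le4B$, we have $R\le(1/50+o(1))\ell$ as $n\to\infty$. Given a formula, run $A$ on the associated sequence and clip its predictions to $[-1,1]$, which cannot increase its loss. Accept if the total loss is at most $\ell/2$.

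Suppose some assignment satisfies a fraction $1-\rho$ of the constraints. Then some pool schedule has square loss at most $4\rho\ell$ and absolute loss at most $2\rho\ell$. The expected loss of $A$ is at most $(0.06+o(1))\ell$ in the first case and $(0.02+\sqrt{0.02}+o(1))\ell$ in the second. Both are below $\ell/6$ for large $n$. By Markov's inequality the test accepts with probability at least $2/3$.

For a random formula, let $T=\sum_t\hat y_ty_t$, with the predictions clipped. Each outcome is a fresh uniform sign, so $\mathbb E\,T^2\le\ell$. The square loss is at least $\ell-2T$ and the absolute loss equals $\ell-T$. Acceptance therefore requires $T\ge\ell/4$, which has probability at most $16/\ell$. This contradicts Hypothesis 12. ∎

Theorem 13 keeps $m$ fixed. It therefore does not exclude a price of $\ln m$ times a power of $\ln\ell$. The next theorem lets $m$ grow and needs no hypothesis, but it applies to a restricted class of algorithms. Say that $A$ has *degree less than $D$* if each prediction is a polynomial of degree less than $D$ in the earlier outcomes. The coefficients may depend arbitrarily on the instances and on the coins of $A$. Low degree is a common stand-in for efficiency in planted problems (Hopkins and Steurer, 2017).

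**Theorem 14** *Let $q,m,B$ be as above, let $U=\sqrt{Bn}$ and $c_1\ge1$, and suppose*
$$64c_1\le k\le\Big(\frac U{2(BD)^{3/2}}\Big)^{2q+2}.$$
*Let $A$ have degree less than $D$. Suppose its square loss satisfies $\mathbb E\,L(A,S)\le c_1L(\langle u_1,\dots,u_\ell\rangle,S)+R$ for all sequences of length $\ell=kB$ with $\pm1$ outcomes and all $(m,U)$ pool schedules with $k$ segments. Then $R\ge km^{1/q}/8$.*

**Proof** It suffices to prove $R\ge\ell/2$, and we may assume $R\le\ell$. Draw all indices uniformly and independently. Under $\mathbb E_0$ the outcomes are uniform signs. Under $\mathbb E_1$ we draw a uniform $\sigma$, and label each segment by $v_c$ for an independent uniform $c\in\mathcal C$. Let $T=\sum_t\hat y_ty_t$, now without clipping. Every schedule from one of our pools has loss at most $4\ell$, so
$$\mathbb E_0T^2=\sum_t\mathbb E_0\,\hat y_t^2=\mathbb E_0L(A,S)-\ell\le4c_1\ell.$$

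For fixed indices and coins, expand $T=\sum_I\hat T(I)\prod_{t\in I}y_t$ over sets $I$ of trials with $1\le|I|\le D$. Call $I$ *balanced* if it has at least $2q+2$ trials in every segment that it meets, and every variable occurs in it an even number of times. If $I$ is not balanced, then $\prod_{t\in I}y_t$ has conditional mean zero under $\mathbb E_1$.

At most $k^{h/(2q+2)}(hB)^h$ sets of size $h$ meet the condition on segments. For each of them, a union bound over pairings shows that the condition on variables has probability at most $(h/n)^{h/2}$. So the expected number of balanced sets is at most
$$\sum_{h=1}^D\Big(\frac{k^{1/(2q+2)}BD^{3/2}}{\sqrt n}\Big)^h\le\sum_{h\ge1}2^{-h}=1.$$
The Cauchy–Schwarz inequality and Parseval's identity give $\mathbb E_1T\le(\mathbb E_0T^2)^{1/2}\le2\sqrt{c_1\ell}$. Under $\mathbb E_1$ some pool schedule has zero loss. Hence
$$R\ge\mathbb E_1L(A,S)\ge\ell-2\,\mathbb E_1T\ge\ell-4\sqrt{c_1\ell}\ge\ell/2.\qquad∎$$

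In particular, if $m$ and $D$ are $U^{o(1)}$, such algorithms pay a price of order $m^{1/q}$ for as many as $U^{2q+2-o(1)}$ segments. At that point Theorem 8, applied with $q+1$, lowers the price to $O(qm^{1/(q+1)})$.

## 6. Conclusion

The logarithmic price of multiplicative updates is available to a kernel algorithm, provided the hidden coordinates are bounded and a start-up cost is paid. For $q\ge2$, a start-up cost of about $U^{2q}$ buys a price of $O(qm^{1/q})$. Under Hypothesis 12, no efficient algorithm improves that price by more than a factor $O(q)$ until the cost reaches about $U^{2q+2}$.

Several questions remain. We require every member of the pool to predict within a bounded range even while it is idle, so the bounds give no gain for arbitrary pools of large-margin halfspaces. Our lower bounds use linearly dependent pools, and we have not shown that the start-up cost in Corollary 10 is needed for an unknown orthonormal basis. It would also be useful to close the factor $q$, to remove the logarithms at $q=1$, and to reduce the cubic time per trial.

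## Appendix: The Matrix Update and Small Uniform Sets

**Proof of Lemma 2** The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$ (Bhatia, 1997, Section IX.3). Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, we have $e^{G_t-G_t^2}\preceq I+G_t$. Hence
$$\operatorname{tr}e^{Z_{t+1}}\le\operatorname{tr}e^{Z_t}+\operatorname{tr}(e^{Z_t}G_t).$$
With $Z=\sum_t(G_t-G_t^2)$, summing over $t$ gives $\operatorname{tr}(e^Z-I)\le\sum_t\operatorname{tr}(e^{Z_t}G_t)$.

Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $\Theta$ with eigenvalues $\theta_i\ge0$, and put $z_i=e_i\cdot Ze_i$. Jensen's inequality gives $e_i\cdot e^Ze_i\ge e^{z_i}$. The tangent to the exponential at $\ln(1+\theta_i)$, together with $\ln(1+\theta_i)\le\theta_i$, gives
$$e^{z_i}-1\ge(1+\theta_i)z_i+\theta_i-(1+\theta_i)\ln(1+\theta_i)\ge(1+\theta_i)z_i-\theta_i\ln(1+\theta_i).$$
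Summing over $i$ and using $\sum_i\theta_i\le\omega$, we obtain
$$\operatorname{tr}(e^Z-I)\ge\operatorname{tr}\big((I+\Theta)Z\big)-\omega\ln(1+\omega).\qquad∎$$

**Proof of Lemma 11** Index the coordinates by the field $\mathbb F_B$. To $\alpha\in\mathbb F_B$ associate the vector
$$h_\alpha=(1,\alpha,\alpha^3,\dots,\alpha^{2q-1})\in\mathbb F_2\times\mathbb F_B^q.$$
We claim that any $2q+1$ or fewer of these vectors are linearly independent over $\mathbb F_2$. Suppose $\sum_{\alpha\in I}h_\alpha=0$ with $1\le|I|\le2q+1$. The first coordinate shows that $|I|$ is even, so $I$ has between $1$ and $2q$ nonzero elements. The power sums of $I$ of odd order below $2q$ vanish. Squaring is additive in characteristic two, so all its power sums of orders $1,\dots,2q$ vanish. This contradicts the invertibility of the Vandermonde matrix on the nonzero elements of $I$.

Let $\mathcal C$ consist of the vectors $\big((-1)^{\chi(h_\alpha)}\big)_\alpha$, where $\chi$ ranges over the $2B^q$ $\mathbb F_2$-linear functionals on $\mathbb F_2\times\mathbb F_B^q$. A uniform $\chi$ gives a uniform element of $\mathcal C$, and its values on linearly independent vectors are independent and uniform. ∎
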